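# A Polytopal Interpolation Method for Solving Discrete Zero Point Problems under Sharp Angle Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van der Laan, Talman and Yang proved that a function from $\mathbb Z^n$ to $\mathbb R^n$ has an integral zero point if it satisfies a boundary condition on a box and its values have nonnegative inner product along every edge of an integral triangulation. We extend this theorem to arbitrary finite subdivisions into lattice polytopes, with a local condition that compares values only along the edges of the polytopes. Under a boundary condition implied by theirs, a finite vector labeling algorithm finds an exact zero point. For products of triangulations we determine exactly which bounds on the angles, one for each factor, guarantee a zero point. In particular, a function on a box that points weakly inward on the boundary has a zero point if the cosine of the angle between nonzero values exceeds $-1/n$ along the edges of an integral triangulation, or if it exceeds $1-2/n$ for unit steps in the $n$ coordinate directions alone. Both statements fail with a weak inequality. For Delaunay subdivisions we obtain a bound in terms of the covering radius, again with the optimal constant.

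**Keywords:** Discrete zero point, direction preserving function, polytopal subdivision, Wachspress coordinates, vector labeling, covering radius

**AMS subject classification:** 47H10, 52B11, 52C07, 55M20, 90C33, 91B50.

## 1 Introduction

Let $f$ be a function with values in $\mathbb R^n$, defined on points of the lattice $\mathbb Z^n$. We ask when the system
$$f(x)=0^n,\qquad x\in\mathbb Z^n,$$
has a solution, called a *discrete zero point*, and how one can be found. Since $f$ may jump over zero, a boundary condition has to be combined with a substitute for continuity. Iimura [7] and Iimura, Murota and Tamura [8] required that no component of $f$ reverses its sign within a unit cube. Dang [4] gave an algorithm for such functions, and Chen and Deng [2] studied the condition on triangulations. Yang [19] required only that $f(x)\cdot f(y)\ge0$ within each unit cube. Van der Laan, Talman and Yang [11, Theorem 3.2] showed constructively that this inequality is needed only along the edges of one integral triangulation. In [12] they treated triangulated integrally convex sets under another substitute for continuity, which we do not consider here.

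The theorem of [11] rests on the fact that zero is not in the convex hull of the values of $f$ on a simplex, unless one of these values is zero. The same convex hull criterion is used to define the topological charge of a lattice field [1, 15]. It marks the limit of piecewise linear interpolation, and it involves all pairs of vertices of a simplex. For the $K$-triangulation of Freudenthal [6], values must be compared in $2^n-1$ directions.

Our purpose is to remove the need for a triangulation and to find the best angle bounds. We allow any finite subdivision into lattice polytopes and introduce *edgewise gross direction preserving* functions. This property depends only on inner products of values at equal or adjacent vertices. The main result, Theorem 3.2, says that such a function has a discrete zero point under a boundary condition, and that a finite algorithm finds it. It contains Theorem 3.2 of [11].

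On a box the result takes an explicit form. Split the coordinates into blocks of sizes $n_1,\dots,n_r$, and choose an integral triangulation for each block. Suppose that $f$ points weakly inward on the boundary, and that
$$f(x)\cdot f(y)\ge\gamma_j|f(x)||f(y)|$$
whenever $x$ and $y$ differ by an edge in block $j$, where $-1\le\gamma_j\le1$. We prove that this guarantees a discrete zero point on every box if and only if
$$\sum_{j=1}^r\frac{n_j}{n_j+1}(1-\gamma_j)<1.$$
The local condition of [11] is the case $r=1$, $\gamma_1=0$, and any $\gamma_1>-1/n$ will do. For $r=n$ only coordinate neighbors are compared, and every angle bound below $2\arcsin(1/\sqrt n)$ suffices. Adding up angles along coordinate steps and applying [11] gives only $\pi/(2n)$. In the sufficient condition, the numbers $\gamma_j$ may even vary from point to point.

The tools come from earlier work. We interpolate with Wachspress coordinates, defined for general polytopes by Warren [17]. The key inequality, Lemma 2.5, is a form of a theorem of Izmestiev [9], whose connection with these coordinates was developed by Winter [18] for rigidity problems. The preprint [20] combines the same tools with a degree argument to prove Stoker's conjecture. On products of simplices the inequality is that of Efron and Stein [5], and the constant $-1/n$ goes back to Jung's theorem [10]. The path following is Merrill's [13]. We prove the interpolation lemmas in the form we need. To our knowledge, the resulting zero point theorems without a triangulation and their sharp thresholds are new.

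Section 2 contains the local condition, the interpolation and the algorithm. Section 3 gives the boundary condition and the main theorem, together with an antipodal version. Sharp angle conditions are derived for boxes in Section 4 and for Delaunay subdivisions in Section 5. Section 6 applies the theorem to markets with integer prices.

## 2 A method for solving discrete equations on polytopal subdivisions

We write $e(i)$ for the $i$th unit vector, $|\cdot|$ for the Euclidean norm, $\mathrm{Co}$ for the convex hull and $\mathrm{ri}$ for the relative interior. For a polytope $G$, let $V(G)$ be its set of vertices, $E(G)$ its set of edges, and $L(G)$ the linear space parallel to its affine hull. A *unit cube* is a set $q+[0,1]^n$ with $q\in\mathbb Z^n$. A *box* is a set $\{z\mid m\le z\le M\}$, where $m,M\in\mathbb Z^n$ and $m_i<M_i$ for all $i$.

A *subdivision* is a finite nonempty collection $\mathcal P$ of $n$-dimensional polytopes with integral vertices, called *cells*, any two of which are disjoint or meet in a common face. We denote the union of the cells by $D$ and the set of their vertices by $X$. The set $D$ need not be convex. Each $z\in D$ lies in the relative interior of exactly one face, its *carrier*. A *boundary facet* is an $(n-1)$-dimensional face that belongs to only one cell.

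A triangulation of $\mathbb R^n$ is *integral* if each of its simplices has integral vertices and lies in a unit cube. It then induces a subdivision of every box. In the terminology of [11], $f$ is *simplicially local gross direction preserving* if $f(x)\cdot f(y)\ge0$ for all vertices $x,y$ of a common simplex.

**Definition 2.1** *A* balanced system *on a polytope $P$ consists of a point $z\in P$, numbers $\alpha_x\ge0$ for $x\in V(P)$ with sum one, and numbers $w_{xy}=w_{yx}\ge0$ for $xy\in E(P)$, such that*
$$\sum_{y:\,xy\in E(P)}w_{xy}(y-x)=\alpha_x(z-x)\qquad\text{for all }x\in V(P).\tag{2.1}$$

Given a balanced system and a function $g$ from $V(P)$ to a Euclidean space, put
$$\Phi(g)=\sum_{x\in V(P)}\alpha_x|g(x)|^2-\sum_{xy\in E(P)}w_{xy}|g(x)-g(y)|^2 ,$$
where each edge is counted once. For a function $f:X\to\mathbb R^n$, we call a cell *zero-free* if $f$ vanishes at none of its vertices.

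**Definition 2.2** *A function $f:X\to\mathbb R^n$ is* edgewise gross direction preserving *with respect to $\mathcal P$ if $\Phi(f)>0$ for every balanced system on every zero-free cell.*

Explicit sufficient conditions are given in Sections 4 and 5. The first lemma connects the definition with that of [11].

**Lemma 2.3** *For every balanced system and every affine map $a$, we have $\sum_x\alpha_xa(x)=a(z)$ and $\Phi(a)=|a(z)|^2$.*

Proof: Applying the linear part of $a$ to (2.1) gives
$$\sum_yw_{xy}(a(y)-a(x))=\alpha_x(a(z)-a(x)).$$
When we sum over $x$, the left side cancels by symmetry of $w$. This proves the first claim. Taking the inner product with $a(x)$ before summing gives
$$-\sum_{xy\in E(P)}w_{xy}|a(x)-a(y)|^2=|a(z)|^2-\sum_x\alpha_x|a(x)|^2 .\qquad\square$$

Every function on the vertices of a simplex is affine. So on a simplex $\Phi(f)=|\sum_x\alpha_xf(x)|^2$. If all inner products $f(x)\cdot f(y)$ are nonnegative, this is at least $\sum_x\alpha_x^2|f(x)|^2$, which is positive on a zero-free simplex. Hence *every simplicially local gross direction preserving function is edgewise gross direction preserving.*

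Next we extend $f$ to $D$. For a face $G$, a point $z\in\mathrm{ri}\,G$ and a vertex $x$ of $G$, define
$$N_x^G=\{\xi\in L(G)\mid \xi\cdot(x-y)\ge0\text{ for all }y\in G\},\qquad I_x^G(z)=\int_{N^G_x}e^{-\xi\cdot(x-z)}\,d\xi .$$
An integral over a zero-dimensional space means evaluation at its only point. On $N_x^G$ the integrand equals $e^{-h(\xi)}$, where $h(\xi)=\max_{y\in G}\xi\cdot(y-z)$. Since $h(\xi)$ is at least a positive multiple of $|\xi|$, the integrals are finite. Put $I_x^G(z)=0$ for $x\in X\setminus V(G)$, and let
$$\alpha_x(z)=\frac{I_x^G(z)}{\sum_y I_y^G(z)},\qquad F(z)=\sum_{x\in X}\alpha_x(z)f(x).$$
The numbers $\alpha_x(z)$ are the Wachspress coordinates of $z$ in its carrier. Thus $F(z)$ is a convex combination of the values of $f$ at the vertices of the carrier of $z$.

**Lemma 2.4** *The function $F$ is continuous on $D$.*

Proof: There are finitely many faces. So it suffices to show that $\alpha_x(z^k)\to\alpha_x(z)$ when points $z^k\in\mathrm{ri}\,H$ converge to $z\in\mathrm{ri}\,G$, where $G$ is a face of a face $H$ with $\dim H\ge1$.

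Let $a_i\in L(H)$ be outer normals of the facets of $H$, and let $s_i(p)=\max_{y\in H}a_i\cdot(y-p)$. Subdivide the normal fan of $H$ into simplicial cones without adding rays. We identify a cone $\tau$ with the set of indices of its generators, and write $[\tau]$ for the volume of the parallelepiped that they span. If $\tau\subset N_x^H$, then $a_i\cdot(x-p)=s_i(p)$ for $i\in\tau$. Therefore
$$I_x^H(z^k)=\sum_{\tau\subset N_x^H}\frac{[\tau]}{\prod_{i\in\tau}s_i(z^k)},\tag{2.2}$$
where the sum is over the cones of dimension $\dim H$.

Let $J=\{i\mid s_i(z)=0\}$. The vectors $a_i$ with $i\in J$ generate the normal cone of $H$ at $G$, which has dimension $\dim H-\dim G$. Let $\mathcal K$ be the set of simplicial cones of this dimension that subdivide it, and put
$$\Lambda_k=\sum_{\kappa\in\mathcal K}\frac{[\kappa]}{\prod_{i\in\kappa}s_i(z^k)}.$$
For each $\tau$, the set $\tau\cap J$ is contained in some $\kappa\in\mathcal K$. The numbers $s_i(z^k)$ tend to zero for $i\in J$ and have positive limits otherwise. So if this inclusion is proper, the term of $\tau$ in (2.2) is $o(\Lambda_k)$. Every other $\tau$ contains exactly one $\kappa\in\mathcal K$.

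Fix $\kappa\in\mathcal K$, and let $\pi$ be the orthogonal projection of $L(H)$ onto $L(G)$. Its kernel is spanned by $\kappa$. Each $\tau\supset\kappa$ lies in $N_x^H$ for a vertex $x$ of $G$, and $\pi$ then maps it into $N_x^G$. The images of the cones $\tau\supset\kappa$ form a complete fan in $L(G)$. Hence the images of those in $N_x^H$ subdivide $N_x^G$. Moreover, $[\tau]=[\kappa][\pi(\tau\setminus\kappa)]$ and $\pi(a_i)\cdot(x-z)=s_i(z)$ for $i\in\tau\setminus\kappa$. It follows that the terms of (2.2) with $\tau\supset\kappa$ add up to
$$\frac{[\kappa]}{\prod_{i\in\kappa}s_i(z^k)}\bigl(I_x^G(z)+o(1)\bigr).$$
Summing over $\kappa$ gives $I_x^H(z^k)=\Lambda_k(I_x^G(z)+o(1))$ for every $x$. Normalizing proves the claim. $\square$

The next proof uses Prékopa's theorem [14]: if $\varphi(\xi,t)$ is a log-concave function of $(\xi,t)$, then $\int\varphi(\xi,t)\,d\xi$ is a log-concave function of $t$.

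**Lemma 2.5** *For every cell $P$ and every $z\in P$, there is a balanced system on $P$ with point $z$ and weights $\alpha_x=\alpha_x(z)$ such that $|F(z)|^2\ge\Phi(f)$.*

Proof: Let $G$ be the carrier of $z$. We give weight zero to the edges outside $G$. The case $\dim G=0$ is trivial, so let $d=\dim G\ge1$. We drop the superscript $G$ and put $I=\sum_xI_x(z)=\int_{L(G)}e^{-h}$. For distinct $x,y\in V(G)$ and $s\ge0$, define
$$\rho_{xy}(s)=\frac1{|x-y|}\int_{N_x\cap\{\xi\,\mid\,\xi\cdot(x-y)=s\}}e^{-h},\qquad w_{xy}=\frac{\rho_{xy}(0)}{I},$$
using $(d-1)$-dimensional measure. For $s=0$ the domain of integration is $N_x\cap N_y$. So $w$ is symmetric, and $w_{xy}=0$ unless $xy$ is an edge. The facet $N_x\cap N_y$ of $N_x$ has outer unit normal $(y-x)/|y-x|$. The divergence theorem for $e^{-\xi\cdot(x-z)}$ on $N_x$ therefore gives
$$(z-x)I_x(z)=\sum_y\rho_{xy}(0)(y-x),$$
which is (2.1). Since $N_x$ is closed and $e^{-h}$ decays exponentially, the reverse Fatou lemma also gives
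$$\limsup_{s\downarrow0}\rho_{xy}(s)\le Iw_{xy}.\tag{2.3}$$

Let $g:V(G)\to\mathbb R$ satisfy $\sum_x\alpha_xg(x)=0$, and put
$$I(t)=\int_{L(G)}\exp\Bigl(-\max_{y\in V(G)}\bigl(\xi\cdot(y-z)-tg(y)\bigr)\Bigr)d\xi .$$
By Prékopa's theorem, $I(t)I(-t)\le I(0)^2=I^2$. For $\xi\in N_x$ and $t>0$, the maximum in the exponent is at most
$$h(\xi)-tg(x)+\sum_{y\ne x}\bigl(t(g(x)-g(y))-\xi\cdot(x-y)\bigr)_+ ,$$
where $b_+=\max\{b,0\}$. A term of this sum vanishes on $N_x$ unless $b=g(x)-g(y)$ is positive. In that case (2.3) gives, as $t\downarrow0$,
$$\int_{N_x}\bigl(tb-\xi\cdot(x-y)\bigr)_+e^{-h}\,d\xi=\int_0^{tb}(tb-s)\rho_{xy}(s)\,ds\le\tfrac12t^2b^2Iw_{xy}+o(t^2).$$
Using $e^{-\delta}\ge1-\delta$ and summing over $x$, we obtain
$$\frac{I(t)}I\ge\sum_x\alpha_xe^{tg(x)}-\frac{t^2}2\sum_{xy\in E(G)}w_{xy}(g(x)-g(y))^2-o(t^2)=1+\frac{t^2}2\Phi(g)+o(t^2).$$
Replacing $g$ by $-g$ gives the same bound for $I(-t)/I$. The product of the two quotients is at most one, so $\Phi(g)\le0$.

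Now take $g=f_i-F_i(z)$ and sum over $i=1,\dots,n$. This yields $\Phi(f)-|F(z)|^2\le0$. $\square$

In particular, if $f$ is edgewise gross direction preserving, then $F$ has no zero in any zero-free cell.

We turn to the algorithm. Its data are an interior point $v$ of $D$ and a nonsingular $n\times n$ matrix $B$. Let $\mathcal S$ be a triangulation of $D$ in which every cell is a union of simplices. Its vertices need not be integral. Order these vertices. For each $n$-simplex $\langle p^0,\dots,p^n\rangle$ of $\mathcal S$, listed in increasing order, take the simplices
$$\langle(p^0,0),\dots,(p^i,0),(p^i,1),\dots,(p^n,1)\rangle,\qquad i=0,\dots,n.$$
Together they triangulate $D\times[0,1]$. We give the *lower* vertex $(p,0)$ the label $B(v-p)$, and the *upper* vertex $(p,1)$ the label $F(p)$.

An $n$-simplex of this triangulation is *complete* if $(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ lies in the interior of the convex hull of its labels for all small $\varepsilon>0$. In that case $0^n$ is a convex combination of its labels. We use the basic fact of lexicographic pivoting [16]: an $(n+1)$-simplex with a complete facet has exactly two complete facets, and one pivot step leads from either to the other.

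Exactly one complete simplex lies in $D\times\{0\}$. Indeed, the curve $v-B^{-1}(\varepsilon,\dots,\varepsilon^n)$ meets every hyperplane only finitely often. So for small $\varepsilon>0$ it stays in the interior of a single simplex of $\mathcal S$.

**Initial Step:** Choose a triangulation $\mathcal S$ as above.

**Main Step 1:** Let $\tau$ be the complete simplex in $D\times\{0\}$, and let $\sigma$ be the $(n+1)$-simplex containing it.

**Main Step 2:** Pivot to the other complete facet of $\sigma$, and call this facet $\tau$. If $\tau$ belongs to a second $(n+1)$-simplex, call that simplex $\sigma$ and repeat this step. Otherwise go to Main Step 3.

**Main Step 3:** Choose a cell $P$ with $\tau\subset P\times[0,1]$. If $f$ vanishes at a vertex of $P$, stop with that vertex. Otherwise replace $\mathcal S$ by its barycentric subdivision and return to Main Step 1.

## 3 A convergence condition

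The following condition prevents the path from ending at an irrelevant point of the boundary.

**Assumption 3.1 Boundary Condition** *There are an interior point $v$ of $D$ and a nonsingular matrix $B$ with the following property. For every boundary facet $G$ and every $z\in G$, the vector $B(z-v)$ is not a nonnegative linear combination of the vectors $f(x)$, $x\in V(G)$.*

**Theorem 3.2** *Let $\mathcal P$ be a subdivision. If $f:X\to\mathbb R^n$ is edgewise gross direction preserving with respect to $\mathcal P$ and satisfies Assumption 3.1, then $f$ has a discrete zero point. The algorithm, run with $v$ and $B$ from the assumption, finds one in finitely many steps.*

Proof: Fix $\mathcal S$. Form the graph whose nodes are the complete simplices, joining two nodes if they are facets of one $(n+1)$-simplex. The graph is finite, all degrees are one or two, and the starting node has degree one. So Main Step 2 follows a path that ends at a different node $\tau$ of degree one. This simplex does not lie in $D\times\{0\}$. Hence it lies in $D\times\{1\}$, or in $G\times[0,1]$ for a boundary facet $G$.

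Write $0^n$ as a convex combination of the labels of $\tau$, and let $\beta$ be the total weight of the lower vertices. We claim that $\beta=0$. This is clear if $\tau\subset D\times\{1\}$. Suppose that $\tau\subset G\times[0,1]$ and $\beta>0$, and let $(z,0)$ be the weighted mean of the lower vertices. Then $z\in G$, and $\beta B(z-v)$ is a nonnegative combination of labels $F(p)$ with $p\in G$. Each such label is a convex combination of the vectors $f(x)$, $x\in V(G)$. This contradicts Assumption 3.1.

Thus, whenever Main Step 3 is reached, $0^n$ is a convex combination of values of $F$ at the vertices of one simplex of $\mathcal S$ inside the chosen cell $P$.

If no cell is zero-free, the algorithm stops at that step. Otherwise, by Lemmas 2.4 and 2.5, there is $\delta>0$ such that $|F|\ge\delta$ on all zero-free cells. The mesh of $\mathcal S$ tends to zero under repeated barycentric subdivision. So after finitely many refinements, $|F(p)-F(p')|<\delta$ whenever $p$ and $p'$ lie in one simplex. The convex combination above then cannot vanish in a zero-free cell. Hence $P$ has a vertex at which $f$ vanishes, and the algorithm stops. $\square$

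The steps are counted in exact arithmetic, and we claim no bound on their number. If $\mathcal P$ is a triangulation, then $F$ is the piecewise linear extension of $f$, and Definition 2.2 is exactly the convex hull criterion of Section 1. With $\mathcal S=\mathcal P$ no refinement is then needed.

Multiplying the vectors $f(x)$ by positive numbers changes neither the zero points nor Assumption 3.1. So Theorem 3.2 also applies whenever such a rescaling of $f$ is edgewise gross direction preserving.

When $D$ is convex, we say that $f$ *points weakly inward* if $a\cdot f(x)\le0$ for every outer normal $a$ of a facet of $D$ containing $x$. On a box this means that $f_i(x)\ge0$ if $x_i=m_i$, and $f_i(x)\le0$ if $x_i=M_i$.

The Convergence Condition of [11] concerns a box with an integral triangulation. For an integral point $x$ of the box with $x_i=m_i$, let $Y$ consist of the vertices $y$ in the box that share a simplex with $x$ and have $y_i=m_i$. It is required that $f_i\ge0$ on $Y$, or that $f_j<f_i$ on $Y$ for some $j$. At the upper bounds $M_i$ the reverse inequalities are required.

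**Lemma 3.3** *Assumption 3.1 holds if $D$ is convex and $f$ points weakly inward. It also holds under the Convergence Condition of [11].*

Proof: In the first case take $B$ to be the identity and $v$ any interior point. A boundary facet $G$ lies in a facet of $D$, with outer normal $a$ say. Then $a\cdot(z-v)>0\ge a\cdot f(x)$ for all $z\in G$ and $x\in V(G)$.

In the second case let $v$ be the center of the box. Choose $B$ diagonal so that $\nu=B(z-v)$ has components
$$\nu_j=\frac{2z_j-m_j-M_j}{M_j-m_j}\in[-1,1].$$
Let $G$ lie in $\{z\mid z_i=m_i\}$, and let $z\in G$, so that $\nu_i=-1$. The set $Y$ of any vertex of $G$ contains $V(G)$. If $\nu$ were a nonnegative combination of the vectors $f(x)$, $x\in V(G)$, some coefficient would be positive. We would get $\nu_i\ge0$, or $\nu_j<\nu_i=-1$ for some $j$. Both are impossible. The upper bounds are treated in the same way. $\square$

Together with the remark after Lemma 2.3, this gives the theorem of van der Laan, Talman and Yang.

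**Corollary 3.4** ([11, Theorem 3.2]) *A simplicially local gross direction preserving function that satisfies the Convergence Condition has a discrete zero point.*

The extension is proper. Take $f(x)=(2x_2-4x_1,\,-x_2)$ on $[-2,2]^2$. This function points weakly inward. By Lemma 2.3 it is edgewise gross direction preserving for every subdivision having the origin as a vertex. But $f(0,1)\cdot f(1,1)=-3$, and these two points are joined by an edge in every integral triangulation. So the local condition of [11] fails for all integral triangulations.

The interpolation also gives an antipodal theorem. It contains the existence statement of [11, Theorem 4.2], and needs neither a symmetric triangulation nor the additional sign condition imposed there on the boundary.

**Theorem 3.5** *Let $\mathcal P$ subdivide a box $D=-D$ into cells that each lie in a unit cube, and let $f$ be edgewise gross direction preserving. Suppose that $f(x)\cdot f(-y)\le0$ whenever $x,y\in X$ lie in a common unit cube and in a common proper face of $D$. Then $f$ has a discrete zero point.*

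Proof: Otherwise $F$ is continuous and has no zero in $D$. By the Borsuk–Ulam theorem, $F(z)$ and $F(-z)$ then have the same direction for some boundary point $z$. Let $H$ be the smallest face of a unit cube that contains $z$. It lies in a proper face of $D$. The carriers of $z$ and $-z$ lie in $H$ and $-H$, respectively. Hence $F(z)\cdot F(-z)$ is a convex combination of nonpositive numbers $f(x)\cdot f(-y)$, a contradiction. $\square$

## 4 Sharp angle conditions on boxes

From now on let $u(x)=f(x)/|f(x)|$ if $f(x)\neq0^n$, and $u(x)=0^n$ otherwise. For nonzero values, $u(x)\cdot u(y)$ is the cosine of the angle between $f(x)$ and $f(y)$.

Split the coordinates into blocks of sizes $n_1,\dots,n_r$, and write $x=(x^1,\dots,x^r)$. Let $\mathcal T_j$ be an integral triangulation of $\mathbb R^{n_j}$. The products $\sigma_1\times\dots\times\sigma_r$ of full-dimensional simplices $\sigma_j\in\mathcal T_j$ induce a subdivision $\mathcal P$ of any box $D$, with $X=D\cap\mathbb Z^n$.

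Call $x,y\in X$ *$j$-adjacent* if they agree outside block $j$ and $x^jy^j$ is an edge of $\mathcal T_j$. For $f(x)\ne0^n$, define
$$b_j(x)=\max\{1-u(x)\cdot u(y)\mid y\text{ is $j$-adjacent to }x,\ f(y)\neq0^n\},$$
where an empty maximum is zero.

**Theorem 4.1** *Let $f$ satisfy Assumption 3.1 for this subdivision of a box. If*
$$\sum_{j=1}^r\frac{n_j}{n_j+1}\,b_j(x)<1\qquad\text{for all }x\in X\text{ with }f(x)\ne0^n,\tag{4.1}$$
*then $f$ has a discrete zero point, and the algorithm applied to $u$ finds one.*

Proof: We show that $u$ is edgewise gross direction preserving. Consider a balanced system on a zero-free cell $P=\sigma_1\times\dots\times\sigma_r$. Let $\lambda^j(\cdot)$ denote the barycentric coordinates of $z^j$ in $\sigma_j$.

At a vertex $x$ of $P$, the edge vectors $y-x$ are linearly independent. In the expansion of $z-x$ in these vectors, a $j$-adjacent vertex $y$ has coefficient $\lambda^j(y^j)$. So (2.1) forces
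$$w_{xy}=\alpha_x\lambda^j(y^j).$$

Fix $j$, put $k=n_j$, and consider a *fiber*: a set of $k+1$ vertices of $P$ that agree outside block $j$. Number them $0,\dots,k$, and write $\alpha_i,\lambda_i,u_i,b_i$ for the corresponding values of $\alpha,\lambda^j,u,b_j$. Symmetry of $w$ gives $\alpha_i\lambda_l=\alpha_l\lambda_i$. Summing over $l$ gives $\alpha_i=A\lambda_i$, where $A=\sum_l\alpha_l$. Hence the edges of the fiber contribute
$$\sum_{i<l}A\lambda_i\lambda_l|u_i-u_l|^2\le A\sum_{i\ne l}\lambda_i\lambda_l\min\{b_i,b_l\}\tag{4.2}$$
to the edge sum in $\Phi(u)$.

For $t\ge0$, let $S_t=\{i\mid b_i>t\}$ and $\lambda(S_t)=\sum_{i\in S_t}\lambda_i$. By the Cauchy–Schwarz inequality and $\lambda(S_t)\le1$,
$$\sum_{i,l\in S_t,\ i\ne l}\lambda_i\lambda_l=\lambda(S_t)^2-\sum_{i\in S_t}\lambda_i^2\le\frac k{k+1}\lambda(S_t).$$
Integrating over $t$ shows that the right side of (4.2) is at most $\frac k{k+1}\sum_i\alpha_ib_i$.

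Every edge of $P$ lies in exactly one fiber, and for each $j$ the fibers partition $V(P)$. Therefore
$$\Phi(u)\ge\sum_{x\in V(P)}\alpha_x\Bigl(1-\sum_{j=1}^r\frac{n_j}{n_j+1}b_j(x)\Bigr)>0.$$
Theorem 3.2 completes the proof. $\square$

Condition (4.1) allows each point to divide its allowance among the blocks in its own way. The next theorem shows that the total allowance cannot be increased, however it is divided.

**Theorem 4.2** *Fix the blocks, the triangulations $\mathcal T_j$, and numbers $\gamma_1,\dots,\gamma_r\in[-1,1]$. The following statements are equivalent.*

*(i) $\sum_{j=1}^r\frac{n_j}{n_j+1}(1-\gamma_j)<1$.*

*(ii) On every box, every function $f$ that points weakly inward and satisfies $f(x)\cdot f(y)\ge\gamma_j|f(x)||f(y)|$ for all $j$ and all $j$-adjacent $x,y$ has a discrete zero point.*

Proof: If (i) holds, then (ii) follows from Theorem 4.1 and Lemma 3.3, because $b_j(x)\le1-\gamma_j$.

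Suppose that (i) fails, and put $R=n^2$. For $1\le k\le n$, choose unit vectors $q^0,\dots,q^k\in\mathbb R^k$ with sum zero and pairwise inner products $-1/k$. Define $g_k:\mathbb Z^k\to\mathbb R^k$ as follows. Call $x$ *outer* if $\max_i|x_i|\ge R$, and then put $g_k(x)=-x/|x|$. For any other $x$, let $g_k(x)$ be one of the vectors $q^l$ with $q^l\cdot x\le0$.

We claim that $g_k(x)\cdot g_k(y)\ge-1/k$ whenever $x$ and $y$ lie in a common unit cube. This is clear if neither point is outer. If both are outer, it follows from $x_iy_i\ge0$ for all $i$. If only $y$ is outer and $g_k(x)=q^l$, then
$$g_k(x)\cdot g_k(y)=\frac{-q^l\cdot x-q^l\cdot(y-x)}{|y|}\ge-\frac{\sqrt k}{R}\ge-\frac1k .$$

Since (i) fails, there are $t_j\ge0$ with $\sum_jt_j^2=1$ and $t_j^2\le\frac{n_j}{n_j+1}(1-\gamma_j)$ for all $j$. Put
$$f(x)=\bigl(t_1g_{n_1}(x^1),\dots,t_rg_{n_r}(x^r)\bigr).$$
Then $|f(x)|=1$ everywhere, and $f$ points weakly inward on $[-R,R]^n$. For $j$-adjacent points,
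$$f(x)\cdot f(y)\ge1-t_j^2\Bigl(1+\frac1{n_j}\Bigr)\ge\gamma_j .$$
So (ii) fails. $\square$

The cases $r=1$ and $r=n$ give the following result.

**Corollary 4.3** *Let $f$ be defined on the integral points of a box and point weakly inward. Each of the following conditions, imposed on pairs with nonzero values, implies that $f$ has a discrete zero point:*

*(a) $u(x)\cdot u(y)>-1/n$ for all edges $xy$ of a given integral triangulation;*

*(b) $u(x)\cdot u(y)>1-2/n$ whenever $y=x+e(i)$ for some $i$.*

*In (a) the Convergence Condition of [11] may replace inward pointing. For every $n$ and every integral triangulation, both statements fail on some box if the inequality is made weak.*

Between these cases there is a trade-off. If $k$ divides $n$, use blocks of size $k$ with the $K$-triangulation. Then $(n/k)(2^k-1)$ directions are compared, and the exact threshold for the cosine is $1-(k+1)/n$.

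Condition (b) does not imply the convex hull criterion for the $K$-triangulation. Let $n\ge3$ and $\pi/n<\theta<2\arcsin(1/\sqrt n)$. Put $s(x)=\sum_ix_i$ and
$$f(x)=\bigl(\cos(\theta s(x)),\ \sin(\theta s(x)),\ 0,\dots,0\bigr).$$
This function satisfies (b) and never vanishes. On each $n$-simplex of the $K$-triangulation its values turn through the angle $n\theta>\pi$, in steps smaller than $\pi$. So its piecewise linear extension has a zero in every such simplex, whereas $F$ has none. For $n=3$ this is essentially Doolittle's example [18, Example 4.1].

## 5 Angle conditions on general and Delaunay subdivisions

For arbitrary cells, an angle condition can be read off from any affine image of the cell in a unit ball. The comparison is of the kind used in [18, Theorem 3.2].

**Theorem 5.1** *Let $\mathcal P$ be a subdivision and let $f$ satisfy Assumption 3.1. Suppose that for every zero-free cell $P$ there is an affine map $a$ from $P$ into the unit ball of a Euclidean space such that*
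$$u(x)\cdot u(y)>1-\tfrac12|a(x)-a(y)|^2\qquad\text{for all }xy\in E(P).$$
*Then $f$ has a discrete zero point, and the algorithm applied to $u$ finds one.*

Proof: The condition says that $|u(x)-u(y)|<|a(x)-a(y)|$ on the edges. Consider a balanced system on a zero-free cell. If $w=0$, then $\Phi(u)=1$. Otherwise $\Phi(u)>\Phi(a)$, and $\Phi(a)\ge0$ by Lemma 2.3. So Theorem 3.2 applies to $u$. $\square$

A finite set $X\subset\mathbb Z^n$ is *integrally convex* if $\mathrm{Co}(X)\cap C=\mathrm{Co}(X\cap C)$ for every unit cube $C$. If $\mathrm{Co}(X)$ has dimension $n$, the $n$-dimensional sets among these intersections form a subdivision of it.

**Corollary 5.2** *Let $X$ be such a set with $\dim\mathrm{Co}(X)=n$. Let $g:X\to\mathrm{Co}(X)$, and put $f(x)=g(x)-x$. If $u(x)\cdot u(y)>1-2|x-y|^2/n$ on all edges of this subdivision at whose endpoints $f$ is nonzero, then $g$ has a fixed point.*

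Proof: The function $f$ points weakly inward. For a cell in the unit cube with center $c$, take $a(z)=2(z-c)/\sqrt n$ in Theorem 5.1. $\square$

Now let $Q$ be a nonsingular $n\times n$ matrix, and measure distances by $|Q(x-y)|$. The *covering radius* is
$$\mu=\max_{c\in\mathbb R^n}\ \min_{x\in\mathbb Z^n}|Q(c-x)|,$$
and a point $c$ attaining the maximum is a *deep hole*. A *Delaunay cell* is an $n$-dimensional polytope that is the convex hull of the lattice points nearest to some point $c$, its center. These cells tile $\mathbb R^n$ face to face [3]. So any finite nonempty collection of them is a subdivision.

**Theorem 5.3** *Let $\mathcal P$ consist of Delaunay cells for $Q$, and let $f$ satisfy Assumption 3.1. Suppose that*
$$u(x)\cdot u(y)>1-\frac{|Q(x-y)|^2}{2\mu^2}\tag{5.1}$$
*on all edges at whose endpoints $f$ is nonzero. Then $f$ has a discrete zero point.*

*The bound is sharp for every $Q$. If the interior of $D$ contains a deep hole, there is a function without zero points that satisfies Assumption 3.1 and the weak form of (5.1), even for all pairs $x,y\in X$.*

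Proof: For a Delaunay cell with center $c$, the map $a(z)=Q(z-c)/\mu$ sends the cell into the unit ball. So Theorem 5.1 gives the first statement.

For the second, let $c$ be a deep hole in the interior of $D$, and put $f(x)=Q(c-x)$. Then $|f(x)|\ge\mu$ for all $x\in X$, and
$$|Q(x-y)|^2=|f(x)-f(y)|^2\ge2|f(x)||f(y)|\bigl(1-u(x)\cdot u(y)\bigr)\ge2\mu^2\bigl(1-u(x)\cdot u(y)\bigr).$$
This is the weak form of (5.1).

Take $v=c$ and $B=Q$. Suppose that $Q(z-c)=\sum_x\lambda_xQ(c-x)$ with $\lambda_x\ge0$, where $z$ lies in a boundary facet $G$ and $x$ runs over $V(G)$. Then
$$\Bigl(1+\sum_x\lambda_x\Bigr)c=z+\sum_x\lambda_xx .$$
So $c\in G$, which is impossible for an interior point of $D$. Hence Assumption 3.1 holds. $\square$

Two examples use standard data on root lattices [3]. Their Delaunay edges are the roots, which have squared length $2$.

For $A_n$ we have $|Qx|^2=\sum_ix_i^2+(\sum_ix_i)^2$ and $\mu^2=\lfloor(n+1)^2/4\rfloor/(n+1)$. Only the $n(n+1)/2$ directions $e(i)$ and $e(i)-e(j)$ are compared, and the sharp threshold for the cosine is $1-(n+1)/\lfloor(n+1)^2/4\rfloor$.

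For $E_8$ we have $\mu=1$. Under Assumption 3.1, strictly positive inner products in $120$ directions therefore suffice. The $K$-triangulation of $\mathbb R^8$ has $255$ edge directions.

## 6 An application

Consider $n$ markets in which prices are integers between given bounds $m$ and $M$. Let $f(p)$ be the vector of excess demands at the price vector $p$. Assume that $f_i(p)\ge0$ when price $i$ is at its lower bound, and $f_i(p)\le0$ when it is at its upper bound. In other words, $f$ points weakly inward.

Theorem 4.1 with $r=n$ gives integer prices that clear all markets exactly, provided that
$$\sum_{i=1}^n\sin^2\frac{\theta_i(p)}2<1\qquad\text{whenever }f(p)\ne0^n.$$
Here $\theta_i(p)$ is the largest angle between $f(p)$ and a nonzero value $f(p\pm e(i))$ in the box, and is zero if there is no such value. Thus only changes of one price at a time have to be examined. Without any angle condition, the main theorem still gives the best bound on the imbalance.

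**Theorem 6.1** *Let $f$ point weakly inward on a box, and suppose that $|f(p+e(i))-f(p)|\le L_i$ for every $i$ and all such pairs of integral points in the box. Then some integral point $p$ of the box satisfies*
$$|f(p)|\le\tfrac12\sqrt{L_1^2+\dots+L_n^2}.$$
*For all $L_1,\dots,L_n\ge0$ this bound is best possible.*

Proof: Suppose that the inequality fails at every integral point, and subdivide the box into unit cubes. On the cube with center $c$, let $a$ have components $a_i(z)=L_i(z_i-c_i)$. Then $|a(x)|<|f(x)|$ at the vertices, and $|f(x)-f(y)|\le|a(x)-a(y)|$ on the edges. By Lemma 2.3, every balanced system has $\Phi(f)>\Phi(a)\ge0$. Theorem 3.2 and Lemma 3.3 now give a zero point of $f$, a contradiction.

The function with components $f_i(p)=L_i(\frac12-p_i)$ on $[0,1]^n$ satisfies the hypotheses and gives equality at every integral point. $\square$
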